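\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,times}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}
\setlist{itemsep=2pt,topsep=3pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbf 1}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\LDK}{\mathrm{LD}^{\mathrm{known}}}
\newcommand{\LDS}{\mathrm{LD}^{\mathrm{set}}}
\newcommand{\RK}{\mathrm R^{\mathrm{known}}}
\newcommand{\RS}{\mathrm R^{\mathrm{set}}}
\newcommand{\RU}{\mathrm R^{\mathrm{unknown}}}

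\title{Learning with Multiple Correct Answers - A Continuum of Regret Rates over Finitely Many Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic online learning with multiple correct answers over a finite label set, where after each round the learner sees one correct label and whether its own answer was accepted. We show that the exponents of the minimax regret in this model form exactly the set $[0,1/2]\cup\{1\}$. More generally, for any $\alpha<1/2$, every nondecreasing rate $f(T)$ with $f(T)/T^\alpha$ nonincreasing is, up to logarithmic factors, the regret of a class that can be learned with a single mistake in the realizable setting. Seventeen labels suffice for all exponents up to $1/4$. We also classify the classes of finite Littlestone dimension. Their regret is at most logarithmic if the sets of correct answers at each instance intersect pairwise, and is $\tilde\Theta(\sqrt T)$ otherwise. For finite classes, pairwise intersection is the exact condition for constant regret, whether or not the whole set of correct answers is revealed.
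\end{abstract}

\section{Introduction}

A prompt usually has more than one good completion, and a learner only needs to produce one of them. Pour, Mansouri and Ben-David \cite{PMB26} model this by hypotheses that map each instance to a set of labels. They compare three kinds of online feedback:
\begin{itemize}
\item \emph{mistake-unknown}, which is one correct label;
\item \emph{mistake-known}, which is one correct label together with a verdict on the learner's answer;
\item \emph{set-valued}, which is the list of all correct labels.
\end{itemize}
The second model describes a system trained on both demonstrations and acceptance signals.

With a single correct label, the minimax regret of a class over $T$ rounds is $0$, $\Theta(\sqrt T)$ or $\Theta(T)$, and the Littlestone dimension decides which \cite{BPS09,DSBS15,AB26}. Pour et al.\ found that multi-label classes behave differently: some nontrivial classes have constant set-valued regret. For mistake-known feedback they proved an $O(\sqrt{T\log T})$ bound for every class that is learnable in the realizable setting, and single-label classes show that this is nearly tight in the worst case. They suggested that the realizable dimensions may not be enough to describe agnostic learning. Their work leaves two questions. Which rates can an individual class have? Which classes have constant regret?

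\paragraph{Our Contributions.} The label set is finite throughout.
\begin{itemize}[leftmargin=*]
\item {\bf All possible exponents.} For every real $\alpha\in[0,1/2]$ there is a class with mistake-known regret $\tilde\Theta(T^\alpha)$, and the only other possible exponent is $1$ (Corollary~\ref{cor:spectrum}). The construction realizes general rate functions as well as powers (Theorem~\ref{thm:main}). \emph{Hence this model has no trichotomy of rates, and no countable list of rates, even on a fixed set of seventeen labels.}

\item {\bf Separation of the feedback models.} The classes of Theorem~\ref{thm:main} all have constant set-valued regret and linear mistake-unknown regret. Their realizable mistake bound is one under both mistake-known and set-valued feedback. \emph{These quantities together therefore do not determine the mistake-known rate.}

\item {\bf The condition for constant regret.} A finite class has bounded regret if and only if any two of its hypotheses share a label at every instance. This holds under both mistake-known and set-valued feedback. For classes of finite Littlestone dimension, the same condition separates $O(\log T)$ from $\tilde\Theta(\sqrt T)$ (Theorem~\ref{thm:pairwise}).
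\end{itemize}

\begin{remark}
The running example of \cite{PMB26} has one instance and the three hypotheses $\{1,2\}$, $\{1,3\}$, $\{2,3\}$. Its mistake-known regret was bounded there by $O(\sqrt{T\log T})$. By Theorem~\ref{thm:pairwise} it is constant.
\end{remark}

\subsection{Related Works}

The closest work is \cite{PMB26}, whose notion of regret we use unchanged. It bounds the set-valued regret by $\log_2|\cH|$ when $2|h'(x)\setminus h(x)|\le|h(x)|$ for all $h,h',x$. That condition implies pairwise intersection. Their constant, unlike ours, does not depend on the number of labels.

Online learning from one correct label is studied in \cite{JLB+25,SFLT26}, and set-valued feedback with single-label hypotheses in \cite{RST24}. Hanneke et al.\ \cite{HMP+26} develop the PAC theory, where the sample complexity from demonstrations has an exponent that depends on the number of correct labels. Moran et al.\ \cite{MSTY23} show that a learner with longer lists than necessary can have negative regret. Our use of a label common to two hypotheses is in the same spirit.

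Unusual exponents are known in partial monitoring. Finite games have only four rates \cite{BFP+14}. Lattimore \cite{Lat22} obtains every exponent in $[1/2,1]$ with infinitely many outcomes, and the exponent $4/7$ for Rustichini's regret in a finite game. Our continuum lies below $1/2$ and uses finitely many actions and outcomes. It comes from the structure of the hypothesis class. By contrast, single-label classes over finitely many labels have only the exponents $0$, $1/2$ and $1$, even with bandit feedback \cite{DH13}.

We borrow several tools. Lemma~\ref{lem:potential} is a version of exploration by optimization \cite{LS20,LG21}, with square-root likelihood updates as in \cite{FRSS22}. The logarithmic term in one of our potentials plays the role of the barrier in \cite{Lat22}. We also use greedy online assignment \cite{ANR95} and reward estimates centered at a hint \cite{RS13}.

\section{Learning Setup}\label{sec:setup}

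Let $\cX$ be a domain and $\cY$ a finite label set. A multi-label class $\cH$ is a nonempty set of functions from $\cX$ to the nonempty subsets of $\cY$. An \emph{outcome} is a pair $z=(S,y)$ with $y\in S\subseteq\cY$. The adversary fixes instances $x_1,\ldots,x_T$ and outcomes $z_t=(S_t,y_t)$. The learner knows $T$. In round $t$ it sees $x_t$ and predicts $\hat y_t\in\cY$, possibly at random. It then receives $y_t$ (mistake-unknown), $(y_t,\id[\hat y_t\in S_t])$ (mistake-known), or $S_t$ (set-valued).

The learner loses a round when $\hat y_t\notin S_t$, and a hypothesis $h$ loses it when $h(x_t)\ne S_t$. Thus the regret of a label $a$ against a set $A$ on the outcome $z=(S,y)$ is
\[
r_A(a,z):=\id[S=A]-\id[a\in S].
\]
Note that $r_A(a,z)\le0$ whenever $a\in A$.

\begin{definition}[Minimax Regret]
The mistake-known regret of $\cH$ is
\[
\RK(T,\cH):=\inf_{\text{learners}}\ \sup_{(x_t,z_t)_{t\le T}}\ \sup_{h\in\cH}\ \E\sum_{t=1}^T r_{h(x_t)}(\hat y_t,z_t).
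\]
The quantities $\RS$ and $\RU$ are defined in the same way for the other two models.
\end{definition}

Appending rounds with $S_t=h(x_t)$ cannot lower the regret against $h$, so these quantities are nonnegative and nondecreasing in $T$. Also $\RS\le\RK$, since a set-valued learner can choose $y_t\in S_t$ for itself. Allowing $S_t=\emptyset$ in the set-valued model changes nothing, because such rounds have zero regret and can be skipped.

We recall the dimension $\LDK$ of \cite{PMB26} in recursive form. Every nonempty class $V$ has $\LDK(V)\ge0$. Further, $\LDK(V)\ge d+1$ if and only if there are an instance $x$ and labels $(y_a)_{a\in\cY}$ with
\[
\LDK(\{h\in V: y_a\in h(x),\ a\notin h(x)\})\ge d\qquad\text{for all }a\in\cY.
\]
Its set-valued counterpart is denoted by $\LDS$.

\begin{theorem}[\cite{PMB26}]\label{thm:source}
The dimensions $\LDK(\cH)$ and $\LDS(\cH)$ equal the optimal deterministic mistake bounds, in the respective models, on sequences where $S_t=h(x_t)$ for some $h\in\cH$ and all $t$. Moreover, $\RK(T,\cH)=O\bigl(\sqrt{\LDK(\cH)|\cY|T\log T}\bigr)$ for $T\ge\LDK(\cH)$.
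\end{theorem}

\textbf{Notations.} We write $\LD(\cH)$ for the ordinary Littlestone dimension of $\cH$, viewed as a multiclass class with label space $2^{\cY}$. The symbol $\tilde\Theta$ hides powers of $\log T$. We assume $T\ge2$ in all regret bounds.

\section{A Characterization for Classes of Finite Littlestone Dimension}\label{sec:pairwise}

\begin{definition}[Pairwise Intersecting Class]
A class $\cH$ is \emph{pairwise intersecting} if $h(x)\cap h'(x)\ne\emptyset$ for all $h,h'\in\cH$ and $x\in\cX$. It is \emph{trivial} if $\bigcap_{h\in\cH}h(x)\neq\emptyset$ for all $x\in\cX$.
\end{definition}

\begin{theorem}\label{thm:pairwise}
Suppose $\LD(\cH)<\infty$, and let $K_T:=\min\{\ln|\cH|,\LD(\cH)\ln T\}$. Let $R(T)$ be either $\RK(T,\cH)$ or $\RS(T,\cH)$. With constants depending only on $|\cY|$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\cH$ is trivial, then $R(T)=0$.
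\item If $\cH$ is pairwise intersecting and not trivial, then $1/|\cY|\le R(T)\le O(K_T)$.
\item Otherwise, $\Omega(\sqrt T)\le R(T)\le O(\sqrt{K_TT})$.
\end{enumerate}
For finite classes the three rates are therefore $0$, $\Theta(1)$ and $\Theta(\sqrt T)$.
\end{theorem}

The idea behind (ii) is that a label in $h(x)\cap h'(x)$ is correct whenever either hypothesis is. When the learner is unsure which hypothesis to follow, such labels gain enough to pay for finding out. The next lemma makes this precise.

\begin{lemma}\label{lem:experts}
Suppose that in every round each of $N$ experts proposes a nonempty subset of $\cY$, and that the proposals of that round intersect pairwise. There is a mistake-known learner whose expected regret against the proposals of each expert is at most $\mu\ln N+1$, where $\mu$ depends only on $|\cY|$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pairwise}]
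In case (i), the learner predicts a label common to all hypotheses.

For the other upper bounds we use the standard expert cover \cite{BPS09,DSBS15}. It consists of at most $(2^{|\cY|}T+1)^{\LD(\cH)}$ experts that see only the instances. For every $h\in\cH$ and every sequence of $T$ instances, one of them proposes $h(x_t)$ in all rounds. Replace any proposal outside $\{h(x_t):h\in\cH\}$ by one inside it. Taking this cover or $\cH$ itself gives $N$ experts with $\ln N=O(K_T)$. In case (ii), apply Lemma~\ref{lem:experts}. In case (iii), let each expert recommend a label from its proposal, and run EXP4, whose regret is $O(\sqrt{|\cY|T\ln N})$ \cite{ACFS02}.

The lower bounds hold even with set-valued feedback. In case (ii), take $x$ such that every label $a$ is missing from some $h_a(x)$. Draw $a$ uniformly and repeat $(x,h_a(x))$. The first prediction is wrong with probability at least $1/|\cY|$, and $h_a$ never loses. In case (iii), take disjoint $h(x)$ and $h'(x)$, and let each $S_t$ be one of them by an independent fair coin. The learner wins at most $T/2$ rounds in expectation, while the better of $h,h'$ wins $T/2+\Omega(\sqrt T)$.
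\end{proof}

In Section~\ref{sec:continuum} we need a learner for a single instance that can do strictly better than the hypothesis. Call an outcome $(S,y)$ a \emph{near miss} for $A$ if $S\ne A$ and $S\cap A\ne\emptyset$.

\begin{lemma}\label{lem:nearmiss}
Let $\mathcal S$ be a pairwise intersecting family of nonempty subsets of $\cY$, and let $\theta:=1/(2|\cY|)$. There is a mistake-known learner such that, on every sequence of at most $T$ outcomes and for every $A\in\mathcal S$,
\[
\E\sum_t r_A(\hat y_t,z_t)\le B\ln T-\theta\cdot\bigl|\{t: z_t\text{ is a near miss for }A\}\bigr|,
\]
where $B>0$ depends only on $|\cY|$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:pairwise}.

\section{A Continuum of Regret Rates}\label{sec:continuum}

A class can have $\LDK=1$ while its ordinary Littlestone dimension is infinite. Our main theorem shows that such classes fill the gap between cases (ii) and (iii) above.

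\begin{theorem}\label{thm:main}
Let $0\le\alpha<1/2$. Let $f:\mathbb N\to[1,\infty)$ be nondecreasing, with $f(1)=1$ and $f(T)/T^\alpha$ nonincreasing. There is a class $\cH_f$ over a countable domain and $5\lceil 1/(1-2\alpha)\rceil+7$ labels such that, for all $T\ge2$,
\[
\Omega\bigl(f(T)\bigr)\le\RK(T,\cH_f)\le O\bigl(f(T)\log^{3/2}T\bigr).
\]
Moreover, $\LDK(\cH_f)=\LDS(\cH_f)=1$, $\RS(T,\cH_f)=O(1)$ and $\RU(T,\cH_f)=\Theta(T)$. All constants depend only on $\alpha$.
\end{theorem}

Say that $\cH$ has \emph{exponent} $\alpha$ if $1+\RK(T,\cH)=T^{\alpha+o(1)}$.

\begin{corollary}\label{cor:spectrum}
The set of exponents of multi-label classes over finite label sets is exactly $[0,1/2]\cup\{1\}$.
\end{corollary}

The corollary is proved in Appendix~\ref{app:spectrum}. A class need not have an exponent at all, since $f$ may alternate between long periods of staying constant and of growing like $T^\alpha$.

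We first describe the idea of the proof. Instances are edges of a hypergraph, and each vertex is associated with a group of labels. A hypothesis can reject one of these labels, and only on the edges through one vertex. On each edge, the learner can choose the vertex whose labels it will use. Its regret then behaves like the square root of the largest number of edges it has sent to one vertex. We control this number through the density of the hypergraph.

The main obstacle is that the adversary may repeat an edge, which sends arbitrarily many \emph{rounds} to one vertex. We show that a repeated edge is either predictable or produces many near misses. Predictable rounds add no variance, and near misses can be exploited by Lemma~\ref{lem:nearmiss}.

\subsection{The Hypothesis Class}

Let $d:=1/(1-2\alpha)$, $k:=\lceil d\rceil+1$, $n(T):=f(T)^2$ and $q_T:=\lceil T/n(T)\rceil$. Note that $1\le n(T)\le T$. In a $k$-partite hypergraph, each edge has exactly one vertex in each of the $k$ parts. Parallel edges are allowed and count as distinct.

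\begin{lemma}\label{lem:hypergraph}
For every $T\ge1$ there is a $k$-partite hypergraph $G_T$ with $T$ edges and parts of size $q_T$, in which any $e\ge1$ edges touch at least $e/(36k\,n(e))$ vertices.
\end{lemma}

A random hypergraph has this property with positive probability; see Appendix~\ref{app:hypergraph}. Let $G$ be the disjoint union of all the $G_T$, viewed as one $k$-partite hypergraph. Since $n$ is nondecreasing, summing over the pieces of the union gives, for every $T$:
\begin{equation}\label{eq:sparse}
\text{any $e\le T$ edges of $G$ touch at least $e/(36k\,n(T))$ vertices.}
\end{equation}

\begin{definition}[The Class $\cH_f$]
The domain $\cX$ is the edge set of $G$. The label set is the disjoint union $\cY=C\cup\{0,1\}$, where $C$ consists of $k$ disjoint groups of five labels each. For a vertex $v$ in the $i$th part, $C_v$ denotes the $i$th group. A function $h$ belongs to $\cH_f$ if there are a vertex $v$ and a label $b\in C_v$ such that, for every $x$,
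\[
h(x)=C\cup\{y_x\},\qquad\text{or}\qquad v\in x\ \text{ and }\ h(x)=(C\setminus\{b\})\cup\{y_x\},
\]
for some $y_x\in\{0,1\}$. We call $(v,b)$ a \emph{witness} for $h$.
\end{definition}

There are $5k+2$ labels, as claimed. The next two subsections bound the mistake-known regret. The remaining assertions of Theorem~\ref{thm:main} are checked in Appendix~\ref{app:other}.

\subsection{The Lower Bound}

Present each edge of $G_T$ once. In the \emph{base environment}, $y_t$ is uniform on $\{0,1\}$, and $S_t$ is $C\cup\{y_t\}$ or $\{y_t\}$ by an independent fair coin. For a vertex $v$ of $G_T$ and $b\in C_v$, let $N_{v,b}$ count the rounds with $v\in x_t$ and $\hat y_t\in\{b,0,1\}$.

Every round is counted by some pair $(v,b)$, so $\sum_{v,b}N_{v,b}\ge T$. Put $\Delta_v:=\deg(v)+T/q_T$. Then $\sum_{v,b}\Delta_v=5(kT+kT)=10kT$. Hence, for any learner, some pair $(v,b)$ satisfies
\[
\E_{\mathrm{base}}N_{v,b}\ge\Delta_v/(10k).
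\]

Fix this pair and let $\delta:=1/(40k\sqrt{\Delta_v})$. Modify the rounds with $v\in x_t$ so that
\[
S_t=C\cup\{y_t\},\quad (C\setminus\{b\})\cup\{y_t\},\quad \{y_t\}
\qquad\text{with probabilities}\qquad \tfrac12,\quad\delta,\quad\tfrac12-\delta.
\]
The instances are distinct, so some $h$ with witness $(v,b)$ is right whenever $S_t\neq\{y_t\}$. In an unmodified round, this hypothesis and every label win with probability $1/2$. In a modified round, the labels $b,0,1$ win with probability $1/2$, while the hypothesis and all other labels win with probability $1/2+\delta$. The expected regret is thus at least $\delta\,\E_{\mathrm{mod}}N_{v,b}$.

Whatever the learner predicts, a modified round contributes at most $-\frac12\ln(1-4\delta^2)\le4\delta^2$ to the relative entropy of the base transcript with respect to the modified one. By the chain rule and Pinsker's inequality, their total variation distance is at most $2\delta\sqrt{\Delta_v}=1/(20k)$. Since $0\le N_{v,b}\le\Delta_v$, we get $\E_{\mathrm{mod}}N_{v,b}\ge\Delta_v/(20k)$. Finally, $\Delta_v\ge T/q_T\ge n(T)/2$, and so
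\[
\RK(T,\cH_f)\ge\frac{\sqrt{\Delta_v}}{800k^2}\ge\frac{f(T)}{800\sqrt2\,k^2}.
\]

\subsection{The Upper Bound}

When an instance $x$ appears for the first time, the learner assigns it to a vertex $v(x)\in x$ of smallest current \emph{load}. The load of a vertex is the number of distinct instances assigned to it. This assignment depends only on the instance sequence.

\begin{claim}\label{claim:load}
All loads are $O(n(T)\log T)$.
\end{claim}
\begin{proof}
Let $n_0:=\lceil72k\,n(T)\rceil$, and let $V_i$ be the set of vertices with final load at least $in_0$. Each vertex of $V_{i+1}$ received $n_0$ edges while its load was at least $in_0$. By the greedy rule, all vertices of those edges lie in $V_i$. By \eqref{eq:sparse}, $|V_i|\ge n_0|V_{i+1}|/(36k\,n(T))\ge2|V_{i+1}|$. As $|V_1|\le T$, the set $V_i$ is empty for $i>1+\log_2T$.
\end{proof}

The sets that occur as values of $\cH_f$ intersect pairwise. We call the learner of Lemma~\ref{lem:nearmiss} for this family the \emph{fallback}. Starting it can cost $B\ln T$, which we cannot afford on every instance. We therefore start it at a random time, chosen so that the gain from an early start pays for a useless late one. Set
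\[
B_T:=B\ln T,\qquad M:=\lceil6B_T/\theta\rceil+|\cY|+1,\qquad L:=\lceil\log_2T\rceil,
\]
and let $\lambda\ge15$ be a threshold that we fix below.

\paragraph{The learner.} Each instance $x$ keeps \emph{hints} $m_x(y,a)\in\{0,1\}$ and \emph{counters} $N_x(a)$, for $y\in\cY$ and $a\in C_{v(x)}$. All start at zero. It also draws an independent level $\ell_x\in\{0,\ldots,L\}$, where level $\ell$ has probability $\pi_\ell:=2^\ell/(2^{L+1}-1)$. A round with $x_t=x$ is played as follows.
\begin{enumerate}
\item If $\max_aN_x(a)\ge\ell_xM$, the round is played by a copy of the fallback reserved for $x$. This copy sees only the rounds it plays, and nothing else is updated.
\item Otherwise, let $c\in C_{v(x)}$ have the largest counter, with ties broken in a fixed way. The round is played by the \emph{monitor} $(v(x),c)$, defined next, which predicts some $\hat y_t\in C_{v(x)}\setminus\{c\}$. If $\id[\hat y_t\in S_t]\ne m_x(y_t,\hat y_t)$, the round is a \emph{surprise}. In that case we flip this hint and add one to $N_x(\hat y_t)$.
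\end{enumerate}

The monitor $(v,c)$ is shared by all instances assigned to $v$, and it divides its rounds into epochs. In each epoch one of the four labels of $C_v\setminus\{c\}$ is \emph{banned} and the other three are \emph{active}. The first ban is arbitrary. The monitor predicts a uniformly random active label. For each active $a$ it estimates $g_t(a):=\id[a\in S_t]$ by
\[
\hat g_t(a):=m_{x_t}(y_t,a)+3\cdot\id[\hat y_t=a]\bigl(g_t(a)-m_{x_t}(y_t,a)\bigr),
\]
using the hints from before the update. Let $\bar g_t$ be the mean of $g_t$ over the active labels, and let
\[
D_a:=\sum_{t\text{ in the current epoch}}\bigl(\bar g_t-g_t(a)\bigr).
\]
Define $\hat D_a$ in the same way from $\hat g_t$. As soon as some $\hat D_a\ge\lambda$, the epoch ends. One such $a$ is banned in the next epoch, and the old ban is lifted.

\medskip
Fix a sequence and a hypothesis $h\in\cH_f$ with witness $(v,b)$. We bound the regret of the two kinds of rounds separately.

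\begin{lemma}\label{lem:fallback}
The expected regret against $h$ in the fallback rounds is at most $B_T$.
\end{lemma}
\begin{proof}
Fix an instance $x$ of the sequence. Draw the monitors' coins for all rounds in advance, and condition on them and on the levels of all other instances. Consider the run in which $x$ never moves to the fallback. Let $\tau_\ell$ be the round after which its largest counter first equals $\ell M$. Here $\tau_0=0$, and $\tau_\ell=\infty$ if there is no such round. The fallback copies do not affect the monitors, so the conditioning determines these times.

If $\ell_x=\ell$, the actual run agrees with this run through round $\tau_\ell$, and the fallback plays all later rounds of $x$. Let $F_\ell$ be its expected regret against $h(x)$ in those rounds. We have $F_\ell\le B_T$ by Lemma~\ref{lem:nearmiss}, and $F_\ell=0$ if $\tau_\ell=\infty$. We claim that
\begin{equation}\label{eq:gain}
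\tau_{\ell+1}<\infty\quad\Longrightarrow\quad F_\ell\le-2B_T.
\end{equation}

The label $c$ with the largest counter is excluded in each monitor round, so the two largest counters always differ by at most one. Hence two labels each have at least $M-1$ surprises at $x$ in the interval $(\tau_\ell,\tau_{\ell+1}]$. Since $h(x)$ omits at most one label of $C$, one of these two labels, say $a$, lies in $h(x)$.

If $z_t$ is not a near miss for $h(x)$, then $S_t$ equals $h(x)$ or is disjoint from it. In both cases $\id[a\in S_t]=\id[y_t\in h(x)]$. Two consecutive surprises of $a$ at $x$ with the same revealed label $y$ have opposite values of $\id[a\in S_t]$, so one of them is a near miss. Pairing the surprises for each $y$, we find at least $(M-1-|\cY|)/2\ge3B_T/\theta$ near misses at $x$ after $\tau_\ell$. Being a near miss depends only on the fixed sequence, so Lemma~\ref{lem:nearmiss} gives \eqref{eq:gain}.

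Let $\ell^*$ be the largest $\ell\le L$ with $\tau_\ell<\infty$. If $\ell^*\ge1$, then
\[
\sum_\ell\pi_\ell F_\ell\le\pi_{\ell^*}B_T-2\pi_{\ell^*-1}B_T=0.
\]
If $\ell^*=0$, the sum is at most $\pi_0B_T\le B_T/T$. Summing over the at most $T$ instances proves the lemma.
\end{proof}

An instance has at most $5LM$ surprises. By Claim~\ref{claim:load}, each monitor therefore sees at most
\[
W=O(n(T)\log^3T)
\]
surprises, where $W$ is a deterministic bound known to the learner.

\begin{lemma}\label{lem:monitor}
The expected regret against $h$ in the monitor rounds is $O(\lambda+W/\lambda)$.
\end{lemma}
\begin{proof}
Suppose $v(x)\ne v$. Then either $v\notin x$, or $v(x)$ and $v$ lie in different parts. In both cases $C_{v(x)}\subseteq h(x)$, so the monitor rounds of $x$ have nonpositive regret. It remains to consider the five monitors $(v,c)$. Fix one of them.

Condition on all the levels. The past then determines whether round $t$ belongs to this monitor, which labels are active, and all the hints. So the monitor's expected regret is $\E\sum_eR_e$, where
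\[
R_e:=\sum_{t\text{ in epoch }e}\bigl(\id[S_t=h(x_t)]-\bar g_t\bigr).
\]
Evaluate $D_a$ and $\hat D_a$ after the last round of epoch $e$, and put $\varepsilon_e:=\max_a|D_a-\hat D_a|$. Every active $a\ne b$ lies in every $h(x_t)$, so
\begin{equation}\label{eq:epoch}
R_e\le-D_a\le-\hat D_a+\varepsilon_e\qquad\text{for all active }a\ne b.
\end{equation}

Call an epoch \emph{good} if it ends by banning a label other than $b$. By \eqref{eq:epoch}, a good epoch has $R_e\le-\lambda+\varepsilon_e$. For an arbitrary epoch, the $\hat D_a$ sum to zero, and each is at most $\lambda+5$ because $\hat g_t(a)\in[-2,3]$. Averaging \eqref{eq:epoch} over the active labels other than $b$ gives
\[
R_e\le(\lambda+5)/2+\varepsilon_e\le2\lambda/3+\varepsilon_e.
\]
Two consecutive epochs cannot both end by banning $b$, and at most one epoch is unfinished. So the epochs that are not good outnumber the good ones by at most two. Using $\varepsilon_e\le\lambda/6+3\varepsilon_e^2/(2\lambda)$, we obtain
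\[
\sum_eR_e\le\frac{5\lambda}3+\frac3{2\lambda}\sum_e\varepsilon_e^2.
\]

Given the past, $\hat g_t(a)$ has mean $g_t(a)$ and variance $2\cdot\id[g_t(a)\ne m_{x_t}(y_t,a)]$. The three variances thus sum to six times the conditional probability of a surprise. The increments of the vector $(D_a-\hat D_a)_a$ are martingale differences. Each is obtained from $\hat g_t-g_t$ by subtracting its mean coordinate, which does not increase the Euclidean norm. For $s<t$, the event that rounds $s$ and $t$ lie in the same epoch is determined before the draw in round $t$. The cross terms therefore have expectation zero, and
\[
\E\sum_e\varepsilon_e^2\le\E\sum_t\sum_{a\text{ active}}\bigl(\hat g_t(a)-g_t(a)\bigr)^2\le6W,
\]
where $t$ ranges over the monitor's rounds. This proves the lemma.
\end{proof}

With $\lambda:=\max\{15,\sqrt W\}$, Lemmas~\ref{lem:fallback} and~\ref{lem:monitor} give $\RK(T,\cH_f)=O(f(T)\log^{3/2}T)$, which is the upper bound of Theorem~\ref{thm:main}.\qed

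\section{Conclusion}

Over finite label sets, the exponents of mistake-known regret are exactly $[0,1/2]\cup\{1\}$. Exponents strictly between $0$ and $1/2$ require infinite Littlestone dimension, but they already occur for classes that are learnable with one mistake. For finite classes, constant regret is equivalent to pairwise intersection.

Several questions remain. Our construction uses more labels as the exponent approaches $1/2$, and we do not know whether this is necessary. The bounds of Theorem~\ref{thm:main} differ by a factor $\log^{3/2}T$, and we have not optimized the dependence on $|\cY|$ in Theorem~\ref{thm:pairwise}. Finally, Lemma~\ref{lem:fallback} uses that the sequence is fixed in advance, as it is in the definition of regret in \cite{PMB26}. We leave adaptive adversaries open.

\appendix
\section{Missing Proofs from Section~\ref{sec:pairwise}}\label{app:pairwise}

In this appendix, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $|\cY|$. For a distribution $P$ on outcomes, let $P^a$ be the law of the observation $(y,\id[a\in S])$. Define the Hellinger distance $H_a$ by
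\[
H_a^2(P,Q):=\sum_o\Bigl(\sqrt{P^a(o)}-\sqrt{Q^a(o)}\Bigr)^2.
\]
It satisfies the triangle inequality, and $H_a^2$ is convex in each argument. For an event $E$ determined by $(y,\id[a\in S])$, we use the standard bounds
\begin{equation}\label{eq:hellinger}
|P(E)-Q(E)|\le H_a(P,Q),\qquad \bigl|\sqrt{P(E)}-\sqrt{Q(E)}\bigr|\le H_a(P,Q).
\end{equation}

\subsection{A Reduction to One Round}

Suppose that before each round the learner is given real functions $r_j(a,z)$, $j\in[m]$, which may change from round to round. Write $r_j(a,P):=\E_{z\sim P}\,r_j(a,z)$. Let $\Phi:(0,\infty)^m\to\mathbb R$ be concave, differentiable and nondecreasing in each coordinate. For $w\in(0,\infty)^m$, put
\[
\kappa_{ji}(w):=(w_i/w_j)\,\partial_i\Phi(w/w_j)\ge0.
\]

\begin{lemma}\label{lem:potential}
Let $\gamma\ge0$. Suppose that in every round, for all $w$, all distributions $p$ on $[m]$ and all distributions $P_1,\ldots,P_m$ on outcomes, some label $a$ satisfies
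\begin{equation}\label{eq:oneround}
\sum_jp_j\,r_j(a,P_j)\le\gamma+\frac12\sum_{j,i}p_j\,\kappa_{ji}(w)\,H_a^2(P_j,P_i).
\end{equation}
Then there is a mistake-known learner such that, on every sequence of at most $T$ rounds and for every $j$,
\[
\E\sum_tr_j(\hat y_t,z_t)\le\gamma T+1+\Phi(1,\ldots,1)-\inf_w\Phi(w/w_j).
\]
\end{lemma}
\begin{proof}
The learner keeps weights $w$, initially all one. A \emph{move} consists of a label $a$ and positive functions $u_1,\ldots,u_m$ of the observation. After predicting $a$ and observing $o$, the learner sets $w_i'=w_iu_i(o)$. The cost of the move at $(j,z)$ is
\[
r_j(a,z)+\Phi(w'/w'_j)-\Phi(w/w_j)\le r_j(a,z)+\sum_i\kappa_{ji}(w)\Bigl(\frac{u_i(o)}{u_j(o)}-1\Bigr),
\]
where the inequality is by concavity.

Take any distribution on pairs $(j,z)$, with marginal $p$ and conditionals $P_j$. Choose $a$ as in \eqref{eq:oneround}, and let $u_i(o)=\sqrt{P_i^a(o)+\eta}$. As $\eta\to0$, the mean of $u_i/u_j$ under $P_j^a$ tends to
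\[
\sum_o\sqrt{P_j^a(o)P_i^a(o)}=1-\tfrac12H_a^2(P_j,P_i).
\]
So the infimum over moves of the average cost is at most $\gamma$.

There are finitely many pairs $(j,z)$. By the minimax theorem, some finitely supported distribution on moves has expected cost at most $\gamma+1/T$ at every $(j,z)$. The learner draws its move from this distribution. Summing the costs over the rounds, the terms in $\Phi$ telescope.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:experts}: Pairwise Intersecting Experts}

Let $A_j$ be the current proposal of expert $j$. Apply Lemma~\ref{lem:potential} with $r_j=r_{A_j}$, $\gamma=0$ and $\Phi(\rho)=\mu\ln\sum_i\rho_i$. This gives the bound $\mu\ln N+1$ once we verify \eqref{eq:oneround}.

Normalize $w$ to sum to one, so that $\kappa_{ji}=\mu w_i$. By convexity, the right side of \eqref{eq:oneround} is at least $\frac\mu2\sum_jp_jH_a^2(P_j,Q)$, where $Q:=\sum_iw_iP_i$. Keeping $Q$ fixed, discard the experts with $p_j=0$. Merge experts with equal proposals by adding their $p_j$ and mixing their $P_j$ accordingly. This preserves the left side of \eqref{eq:oneround} and does not increase the last sum.

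We are left with at most $2^{|\cY|}$ experts, and may assume $p_1\ge2^{-|\cY|}$. Define
\[
c_j:=P_j(S=A_j),\quad g_j(a):=P_j(a\in S),\quad s_a:=\sum_jp_j\bigl(c_j-g_j(a)\bigr),\quad \xi_a:=\sum_jp_jH_a^2(P_j,P_1).
\]
The triangle inequality gives $\xi_a\lesssim\sum_jp_jH_a^2(P_j,Q)$. It therefore suffices to find $a$ with $s_a\le\lambda\xi_a$, for some $\lambda$ depending only on $|\cY|$. Suppose instead that $\lambda$ is large and
\begin{equation}\label{eq:contra}
s_a>\lambda\xi_a\qquad\text{for all }a\in\cY.
\end{equation}

\emph{Step 1: one label belongs to almost all proposals.} Let $\varepsilon:=\min_a\sum_{j:a\notin A_j}p_j$, attained at the label $b$. Put $\bar P:=\sum_jp_jP_j$ and $\bar c:=\sum_jp_jc_j$. By \eqref{eq:contra}, $\bar c>\bar P(a\in S)$ for every $a$. As $S$ is never empty, $\bar c>1/|\cY|$.

Let $\delta_j$ be the maximum over $a$ of the total variation distance between $P_j^a$ and $\bar P^a$. Since $\xi_a<1/\lambda$ for all $a$, we have $\sum_jp_j\delta_j\lesssim\lambda^{-1/2}$. For any $i,j$, choose $a\in A_i\cap A_j$. Then
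\[
\bar c>\bar P(y\in A_j,\,a\in S)+\bar P(y\notin A_j,\,a\in S)\ge c_j+P_i(S=A_i,\,y\notin A_j)-\delta_j-\delta_i.
\]
Averaging over independent $i,j\sim p$ gives $\bar c>(1+\varepsilon)\bar c-O(\lambda^{-1/2})$. Hence $\varepsilon\lesssim\lambda^{-1/2}$. In particular, $b\in A_1$ for large $\lambda$.

\emph{Step 2: the experts that miss $b$ account for all the regret.} Define
\[
U:=\sum_{j:b\notin A_j}p_jc_j,\qquad \Lambda:=\max_{a\in A_1}\sum_jp_j\bigl(c_j-g_j(a)\bigr)_+,\qquad \Gamma:=P_1(\text{near miss for }A_1).
\]
For $a\in A_1$ we have $g_1(a)-c_1=P_1(S\ne A_1,\,a\in S)$ and $\lambda\xi_a<s_a\le\Lambda-p_1(g_1(a)-c_1)$. Therefore
\begin{equation}\label{eq:Lambda}
\Lambda>0,\qquad\Gamma\lesssim\Lambda,\qquad\xi_a\le\Lambda/\lambda\quad\text{for all }a\in A_1.
\end{equation}

For $a\in A_1$, consider the events $E_a^+:=\{y\notin A_1,\,a\in S\}$ and $E_a^-:=\{y\in A_1,\,a\notin S\}$. Both imply a near miss for $A_1$, so both have $P_1$-probability at most $\Gamma$. By \eqref{eq:hellinger} and Cauchy--Schwarz,
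\begin{equation}\label{eq:dev}
\sum_jp_j\bigl|P_j(E_a^\pm)-P_1(E_a^\pm)\bigr|\le2\sqrt{\Gamma\xi_a}+\xi_a\lesssim\Lambda/\sqrt\lambda.
\end{equation}

Let $a$ attain the maximum in $\Lambda$. The experts with $b\notin A_j$ contribute at most $U$ to that sum. For the others, $c_j-g_j(a)\le g_j(b)-g_j(a)$. Now $g_j(a)=P_j(y\in A_1)+P_j(E_a^+)-P_j(E_a^-)$, and likewise for $b$. So $g_j(b)-g_j(a)$ differs from $g_1(b)-g_1(a)$ by at most four deviations of the kind bounded in \eqref{eq:dev}. Moreover, $0<s_b\le U-p_1(g_1(b)-c_1)$, so
\[
g_1(b)-g_1(a)\le g_1(b)-c_1\le U/p_1.
\]
Altogether $\Lambda\lesssim U+\Lambda/\sqrt\lambda$, and thus $\Lambda\lesssim U$ for large $\lambda$.

\emph{Step 3: such an expert would be detected.} Among the experts with $b\notin A_j$, let $j$ maximize $p_jc_j$. Then $0<\Lambda\lesssim p_jc_j$ and $p_j\le\varepsilon$. Choose $a\in A_1\cap A_j$. If $S=A_j$, then $E_b^-$ or $E_a^+$ occurs. By \eqref{eq:hellinger} and \eqref{eq:Lambda},
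\[
c_j\le P_j(E_b^-)+P_j(E_a^+)\le4\Gamma+2H_b^2(P_j,P_1)+2H_a^2(P_j,P_1)\lesssim\Lambda+\frac{\Lambda}{\lambda p_j}\lesssim\Bigl(\varepsilon+\frac1\lambda\Bigr)c_j.
\]
Since $c_j>0$ and $\varepsilon\lesssim\lambda^{-1/2}$, this is impossible for large $\lambda$.\qed

\subsection{Proof of Lemma~\ref{lem:nearmiss}: Gaining from Near Misses}

Let $A_1,\ldots,A_m$ be the distinct members of $\mathcal S$. Apply Lemma~\ref{lem:potential} with $\gamma=m/T$ and
\[
r_j(a,z)=r_{A_j}(a,z)+\theta\cdot\id[z\text{ is a near miss for }A_j],\qquad
\Phi(\rho)=\mu\sum_i\bigl(\rho_i+\ln(\rho_i+1/T)\bigr).
\]
The resulting bound is at most $m+1+\mu m(1+\ln(T+1))$. It remains to verify \eqref{eq:oneround} for some $\mu$ depending only on $|\cY|$.

Let $J:=\{j:p_j\ge1/T\}$. Since $r_j\le1$, the indices outside $J$ contribute at most $\gamma$ to the left side. We may therefore assume that $J$ is nonempty. Put $H_a:=\max_{i,j\in J}H_a(P_i,P_j)$.

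Here $\kappa_{ji}=\mu\bigl(\rho+\rho/(\rho+1/T)\bigr)$ with $\rho=w_i/w_j$. Let $i$ maximize $p_i$ and let $l$ maximize $w_l$. Then $p_i\kappa_{il}\ge\mu/m$. For each $j\in J$ there are two cases. If $w_l/w_j\ge T$, then $p_j\kappa_{jl}\ge\mu$. Otherwise $w_j/w_i>1/T$, and $p_i\kappa_{ij}\ge\mu/(2m)$. By the triangle inequality, the double sum in \eqref{eq:oneround} is thus $\gtrsim\mu H_a^2$. So it suffices to find $a$ with $r_j(a,P_j)\le\lambda H_a^2$ for all $j\in J$, where $\lambda$ depends only on $|\cY|$.

Suppose instead that $\lambda$ is large, and that every $a$ has an index $j(a)\in J$ with $r_{j(a)}(a,P_{j(a)})>\lambda H_a^2$. Define $c_j$ and $g_j(a)$ as in the previous proof, and let
\[
\Gamma_j:=P_j(\text{near miss for }A_j),\qquad v_j:=c_j+\theta\Gamma_j,\qquad v:=\max_{j\in J}v_j.
\]
Then $r_j(a,P_j)=v_j-g_j(a)$. For $j\in J$ we have $|g_j(a)-g_{j(a)}(a)|\le H_a\le\lambda H_a^2/2+1/(2\lambda)$. Hence, for every $a$,
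\begin{equation}\label{eq:top}
v_{j(a)}>g_j(a)+\frac\lambda2H_a^2-\frac1{2\lambda}.
\end{equation}
Choosing $a$ with $g_j(a)\ge1/|\cY|$ shows that $v\ge1/|\cY|-1/(2\lambda)$.

For $a\in A_j$, put $G_j(a):=g_j(a)-c_j\ge0$, so that $\Gamma_j\le\sum_{a\in A_j}G_j(a)$. Inequality \eqref{eq:top} becomes
\[
(v-v_{j(a)})+G_j(a)+\frac\lambda2H_a^2<(v-v_j)+\theta\Gamma_j+\frac1{2\lambda}.
\]
The three terms on the left are nonnegative. Sum over $a\in A_j$ and use $\theta|\cY|=1/2$. We find that if $v-v_j\lesssim1/\lambda$, then
\begin{equation}\label{eq:small}
\Gamma_j\lesssim1/\lambda,\qquad H_a\lesssim1/\lambda,\qquad v-v_{j(a)}\lesssim1/\lambda\qquad\text{for all }a\in A_j.
\end{equation}

Renumber so that $1\in J$ and $v_1=v$. Then \eqref{eq:small} holds for $j=1$. Some $a\in A_1$ has $G_1(a)\ge\theta\Gamma_1$, that is, $r_1(a,P_1)\le0$. For this label $j(a)\ne1$; say $j(a)=2$. Then $v-v_2\lesssim1/\lambda$, so \eqref{eq:small} also holds for $j=2$.

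We now know that $\Gamma_1,\Gamma_2\lesssim1/\lambda$, that $H_a\lesssim1/\lambda$ on $A_1\cup A_2$, and that $c_1,c_2\ge1/|\cY|-O(1/\lambda)$. These facts are symmetric in the two indices, and $A_1\neq A_2$. We may therefore take $a\in A_1\setminus A_2$ and $b\in A_1\cap A_2$. Any outcome with $a,b\in S$ is a near miss for $A_2$. Thus
\[
\Gamma_2\ge P_2(y\in A_1,\,b\in S)-P_2(y\in A_1,\,a\notin S)\ge(c_1-H_b)-(\Gamma_1+H_a)\ge\frac1{|\cY|}-O(1/\lambda).
\]
For large $\lambda$ this contradicts $\Gamma_2\lesssim1/\lambda$.\qed

\section{Missing Proofs from Section~\ref{sec:continuum}}

\subsection{Proof of Lemma~\ref{lem:hypergraph}: Locally Sparse Hypergraphs}\label{app:hypergraph}

Write $q=q_T$ and $D=36k$. Draw the $T$ edges independently and uniformly from $[q]^k$. If the conclusion fails, then some set of $u\ge1$ vertices contains $e$ edges, where $Du\,n(e)<e\le T$. Fix such a pair $(u,e)$, and note that $u<e$.

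The assumption on $f$ gives $n(e)\ge n(T)(e/T)^{2\alpha}\ge(T/q)(e/T)^{2\alpha}$. Hence $(e/T)^{1-2\alpha}>Du/q$, which implies
\[
u<q\qquad\text{and}\qquad T/e<\bigl(q/(Du)\bigr)^d.
\]
An edge falls inside a given set of $u$ vertices with probability at most $(u/q)^k$. Since $d\ge1$ and $k-d\ge1$, the failure probability for $(u,e)$ is at most
\[
\binom{kq}u\binom Te\Bigl(\frac uq\Bigr)^{ke}
\le\Bigl(\frac{3kq}u\Bigr)^u\Bigl(\frac{3T}e\Bigl(\frac uq\Bigr)^k\Bigr)^e
\le\Bigl(\frac{3kq}u\Bigr)^u\Bigl(\frac{3u}{Dq}\Bigr)^e
\le\Bigl(\frac{9k}D\Bigr)^e=4^{-e}.
\]
The total over all pairs is at most $\sum_{e\ge1}e\,4^{-e}=4/9<1$.\qed

\subsection{Remaining Assertions of Theorem~\ref{thm:main}: Dimensions and Other Feedback Models}\label{app:other}

\textbf{Dimensions.} A hypothesis omits at most one label of $C$ over the whole domain. On a realizable sequence, the learner can predict one label of $C$ until it errs, and another from then on. This makes at most one mistake. Conversely, at every instance each label is omitted by some hypothesis, so one mistake can be forced. By Theorem~\ref{thm:source}, $\LDK(\cH_f)=\LDS(\cH_f)=1$.

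\textbf{Set-valued feedback.} We adapt the weighting argument of \cite{PMB26}. For $b\in C$, let $R_b$ be the running sum of
\[
\id[S_t\supseteq C\setminus\{b\}]-\Pr[\hat y_t\in S_t].
\]
It bounds the expected regret against any hypothesis with a witness $(v,b)$. The learner draws $b$ with probability $w_b\propto2^{R_b}$ and predicts a uniform label of $C\setminus\{b\}$.

The sum $\sum_b2^{R_b}$ does not increase if $S_t$ omits no label of $C$, or at least two. If $S_t$ omits exactly the label $b$ of $C$, the learner errs with probability $\eta=(1-w_b)/(|C|-1)\le(1-w_b)/2$. The sum is then multiplied by $2^\eta\bigl(1-(1-w_b)/2\bigr)\le1$. Hence $\RS(T,\cH_f)\le\log_2|C|$.

\textbf{Mistake-unknown feedback.} We adapt the three-label example of \cite{PMB26}. Repeat one instance $x$. Draw $b\in C$ and $y^*\in\{0,1\}$ uniformly, and take $h\in\cH_f$ with $h(x)=(C\setminus\{b\})\cup\{y^*\}$. Draw each $y_t$ independently and uniformly from $C$. Set $S_t=\{b\}$ if $y_t=b$, and $S_t=h(x)$ otherwise.

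The hypothesis $h$ and each label of $h(x)$ win a round with probability $1-1/|C|$. The other labels win with probability at most $1/|C|$. The feedback is independent of $(b,y^*)$, so $\hat y_t\notin h(x)$ with probability at least $1/|C|$. The regret is therefore at least $T(|C|-2)/|C|^2$.\qed

\subsection{Proof of Corollary~\ref{cor:spectrum}: The Set of Exponents}\label{app:spectrum}

Theorem~\ref{thm:main} with $f(T)=T^\alpha$ gives every $\alpha\in[0,1/2)$. Two hypotheses with disjoint values give $1/2$, by Theorem~\ref{thm:pairwise}. If $\LDK(\cH)<\infty$, the exponent is at most $1/2$ by Theorem~\ref{thm:source}. It remains to show that $\LDK(\cH)=\infty$, which holds for example for all single-label binary functions on an infinite domain, forces linear regret for randomized learners.

First, for nonempty classes $V_1,\ldots,V_s$,
\[
\LDK(V_1\cup\cdots\cup V_s)+1\le\sum_i\bigl(\LDK(V_i)+1\bigr).
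\]
To see this, run the optimal deterministic learners for the $V_i$ in turn. Abandon each one when it exceeds its mistake bound, and apply Theorem~\ref{thm:source}.

Now suppose that $\LDK(V)\ge2^{|\cY|}(d+1)$, and take $x$ and $(y_a)_{a\in\cY}$ from the recursive definition. For each $a$, split $\{h\in V:y_a\in h(x),\ a\notin h(x)\}$ according to the value $h(x)$. By the inequality, some value $S_a$ satisfies
\[
y_a\in S_a,\qquad a\notin S_a,\qquad\LDK(\{h\in V:h(x)=S_a\})\ge d.
\]

If $\LDK(\cH)=\infty$, iterating this step gives a complete $\cY$-ary tree of any depth $T$. Its nodes carry instances, and the edge $a$ out of each node carries an outcome $(S,y)$ with $a\notin S$. Along every path, some hypothesis matches all the sets. Present a uniformly random path. The edge taken in round $t$ is independent of everything the learner has seen, so it equals $\hat y_t$ with probability $1/|\cY|$. Hence $\RK(T,\cH)\ge T/|\cY|$.\qed

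\end{document}
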